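\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\PP}{{\bf P}}
\newcommand{\sect}[1]{\bigskip\begin{center}{\sc #1}\end{center}}
\newcommand{\head}[1]{\par\medskip{\bf #1}}
\newcommand{\rem}[1]{\par\medskip{\it #1}}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf Exponential Orlicz Spaces and Moment Norms:\\ Exact Criteria and Applications.}

\bigskip
{\bf Abstract}
\end{center}

{\it On a probability space without atoms, we find a necessary and sufficient condition for an exponential Orlicz norm to be equivalent to the moment norm $\sup_p|\eta|_p/\psi(p)$, and we compute the best constant up to an absolute factor. This equivalence has been asserted unconditionally, but it can fail. We also describe the moment norm by tails, for a bounded or unbounded range of $p$, and we determine all Orlicz spaces in which membership is inherited under domination of moments.

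The results are applied to operators, not necessarily linear, and to the convergence of martingales.}

\medskip
{\it Math. Subject Classification} (2020): 46E30, 46B70, 60E15, 60G42.

\sect{1. INTRODUCTION.}

Throughout, $(\Omega,F,\PP)$ is a probability space without atoms, and $|\eta|_p=(\E|\eta|^p)^{1/p}\in[0,\infty]$. A Young function is a finite even convex function $M\not\equiv0$ with $M(0)=0$. Its Orlicz space $L(M)$ carries the norm
$$\|\eta\|_{L(M)}=\inf\{\lambda>0:\ \E M(\eta/\lambda)\le1\}.$$

For $1<b\le\infty$, let $\Psi_b$ be the set of continuous nondecreasing functions $\psi:[1,b)\to(0,\infty)$ such that $\psi(p)\to\infty$ as $p\uparrow b$ and
$$V(p)=p\log\psi(p)$$
is convex. Put $\Psi=\bigcup_b\Psi_b$. Each $\psi\in\Psi$ generates a Grand Lebesgue space $G(\psi)$ and a Young function $N=N_\psi$:
$$\|\eta\|_{G(\psi)}=\sup_{1\le p<b}\frac{|\eta|_p}{\psi(p)},\qquad
N(u)=\sup_{1\le p<b}\Big(\frac{|u|}{\psi(p)}\Big)^p. \eqno(1)$$
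Thus $N(u)=\exp W(\log u)$ for $u>0$, where $W(y)=\sup_p(py-V(p))$. We write $\bar N=\max(1,N)$. Let $T(\psi)$ be the set of all $\eta$ such that $\PP(|\eta|>u)\le1/N(u/C)$ for some $C$ and all $u>0$. By (1) and Chebyshev's inequality,
$$L(N)\subset G(\psi)\subset T(\psi). \eqno(2)$$

The conditions on $\psi$ are only a normalization. Call $\nu:[1,\infty)\to(0,\infty]$ a {\it weight} if $0<\inf\nu<\infty$, and define $G(\nu)$ as in (1). The function $\psi(p)=\sup\{|\eta|_p:\|\eta\|_{G(\nu)}\le1\}$ gives the same norm. It is nondecreasing, and $p\log\psi(p)$ is convex and lower semicontinuous. So either $G(\nu)=L_b$ for some $b\in[1,\infty]$, or the finite part of $\psi$ belongs to $\Psi$.

Ostrovsky [12] starts from an increasing convex function $W_0$ on $[2,\infty)$ with $W_0'\to\infty$. Adding a constant, we may take $W_0\ge0$. Then $\psi(p)=\sup_{y\ge2}\exp(y-W_0(y)/p)$ belongs to $\Psi_\infty$, and $W=W_0$ for large $y$. Every $\psi\in\Psi_\infty$ arises in this way, up to a constant factor and a change on a bounded interval. Such changes, like the restriction $p\ge2$ used in [12], do not affect the spaces.

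The main result of [12], Theorem 1, states that both inclusions in (2) are equalities for every $\psi\in\Psi_\infty$. We shall see that each of them can be strict, and we find exactly when. The answer depends on the following sequence.

\head{Definition.} {\it The nodes of $\psi\in\Psi$ are the numbers $1=p_0<p_1<\dots$, where $p_{k+1}$ is the least $r>p_k$ for which the chord of $V$ over $[p_k,r]$ has maximal height $1$ above the graph of $V$. If $y_k$ is the slope of this chord, we put}
$$u_k=e^{y_k},\qquad J_0=(0,u_0],\qquad J_k=(u_{k-1},u_k]\quad(k\ge1).$$

The maximal height is continuous in $r$ and vanishes at $r=p_k$. It tends to infinity as $r\uparrow b$, because the slope of the chord does. Hence all the nodes exist.

\rem{Remark 1.} The letters $C,C_j$ stand for finite positive constants that may depend on the given functions $\psi$, $\nu$, $M$. Constants written as numbers are absolute, and we do not try to optimize them. An inclusion between Banach function spaces is continuous by the closed graph theorem, and we use this without comment.

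\sect{2. MAIN RESULTS.}

\head{Theorem 1.} {\it Let $\psi\in\Psi$, $N=N_\psi$, and
$$\Lambda=\inf\Big\{\lambda>1:\ \sum_{k\ge0}\lambda^{-p_k}\le1\Big\},\qquad\inf\emptyset=\infty.$$
Always $\|\eta\|_{G(\psi)}\le\|\eta\|_{L(N)}$. The best constant $K\le\infty$ in the inequality $\|\eta\|_{L(N)}\le K\|\eta\|_{G(\psi)}$ satisfies
$$\Lambda/(4e)\le K\le e\Lambda. \eqno(3)$$
The following are equivalent:

{\rm(i)} $L(N)=G(\psi)$;

{\rm(ii)} $G(\psi)=L(M)$ for some Young function $M$;

{\rm(iii)} $L(N)=G(\nu)$ for some weight $\nu$;

{\rm(iv)} the nodes satisfy}
$$\liminf_{k\to\infty}\frac{p_k}{\log k}>0. \eqno(4)$$

\rem{Remark 2.} The closest earlier results compare $L(N)$ or $G(\psi)$ with the tail space. Kozachenko, Ostrovsky and Sirota [8, Theorem 4.1, Proposition 5.2] give sufficient conditions for $T(\psi)\subset G(\psi)$ and for $T(\psi)\subset L(N)$. Astashkin and Lykov [2], [3] study moment descriptions of Marcinkiewicz and other symmetric spaces. See also the survey [4, Section 6], whose Remark 3 reports positive results for weights of doubly exponential size. The equality $L(N)=T(\psi)$ is a classical topic; see [9], [7]. Theorem 1 does not reduce to such comparisons, since $L(N)=G(\psi)\ne T(\psi)$ is possible (Example 2). I know of no earlier necessary and sufficient condition for (i).

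Two ingredients are borrowed. Replacing a convex function by well separated supporting lines, as in Lemma 1, is an idea of Erd\H{o}s and K\H{o}v\'ari [5], developed by Abakumov and Doubtsov [1]. Condition (4) is familiar as Nakano's condition [11] for the sequence space with exponents $p_k$ to equal $\ell_\infty$. The proofs below do not depend on these papers.

\medskip
We need two lemmas. For $u>0$, $y\in\mathbb R$ and $1\le p<b$ put
$$D(y,p)=W(y)+V(p)-py\ge0,\qquad h(u,p)=\frac{(u/\psi(p))^p}{N(u)}=e^{-D(\log u,\,p)}.$$

\head{Lemma 1.} {\it We have $p_k\uparrow b$, $u_k<u_{k+1}$ and $N(u_k)\ge e^{k+1}$, so the intervals $J_k$ partition $(0,\infty)$. Moreover,}
$$h(u,p_k)\ge1/e\quad(u\in J_k),\qquad h(u_k,p)\ge1/e\quad(p_k\le p\le p_{k+1}), \eqno(5)$$
$$h(u,p_j)\le e^{-|j-k|}\quad(u\in J_k), \eqno(6)$$
$$\sum_{k\ge0}\ \sup_{u\in J_k}h(u,p)\le4\quad(1\le p<b), \eqno(7)$$
$$e^{-1}N(u)\le\sum_{j\ge0}\big(u/\psi(p_j)\big)^{p_j}\le eN(u)\quad(u\ge0). \eqno(8)$$

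\head{Proof.} a) Let $\ell_k$ be the affine function that extends the $k$-th chord. Outside $(p_k,p_{k+1})$ we have $\ell_k\le V$. Hence $\max_{[1,b)}(\ell_k-V)=1$, which means that $D(y_k,p)=1+V(p)-\ell_k(p)$. Therefore
$$D(y_k,\cdot)\le1\ \text{ on }[p_k,p_{k+1}],\qquad D(y_k,\cdot)\ge1\ \text{ off }(p_k,p_{k+1}), \eqno(9)$$
and $D(y_k,q_k)=0$ for some $q_k\in(p_k,p_{k+1})$. This gives the second half of (5).

The slopes $y_k$ are nondecreasing. For $k\ge1$ the convex function $D(\cdot,p_k)$ equals $1$ at $y_{k-1}$ and at $y_k$. The function $D(\cdot,1)$ is nondecreasing and equals $1$ at $y_0$. The first half of (5) follows.

b) We use the identity
$$D(y,p)+D(z,q)-D(y,q)-D(z,p)=(y-z)(q-p). \eqno(10)$$
With $(z,q)=(y_i,q_i)$ it gives
$$D(y,p)\ge D(y,q_i)+D(y_i,p)\quad\text{if }(y-y_i)(q_i-p)\ge0. \eqno(11)$$

Let $p\le p_j$. Then $D(y_j,p)\ge1$. For $i\ge j$, (11) and (9) give $D(y_{i+1},p)\ge1+D(y_i,p)$, and also $D(y,p)\ge D(y_i,p)$ for $y\ge y_i$. So
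$$D(y,p)\ge k-j+1\qquad(p\le p_j,\ \ y\ge y_k,\ \ j\le k). \eqno(12)$$
Now let $p\ge p_j$, $j\ge1$. Then $D(y_{j-1},p)\ge1$. In the same way $D(y_{i-1},p)\ge1+D(y_i,p)$ for $1\le i<j$, and $D(y,p)\ge D(y_i,p)$ for $y\le y_i$, $i<j$. So
$$D(y,p)\ge j-k\qquad(p\ge p_j,\ \ y\le y_k,\ \ j>k). \eqno(13)$$

c) By (12), $D(y_{k+1},p_k)\ge2$, so $y_{k+1}>y_k$. By (13) with $k=0$, no $p<b$ is an upper bound for the nodes. Since $\psi$ is nondecreasing, $V(p_1)\ge p_1V(1)$, and hence $y_0\ge V(1)$. Then (12) gives
$$W(y_k)=D(y_k,1)+y_k-V(1)\ge k+1.$$

Inequality (6) is contained in (12) and (13). If $p_j\le p\le p_{j+1}$ and $u\in J_k$, the same inequalities give $h(u,p)\le e^{-(j-k)}$ for $k\le j$ and $h(u,p)\le e^{-(k-j-1)}$ for $k>j$. Since $2e/(e-1)<4$, we get (7). Finally, (8) follows from (5), (6) and $(e+1)/(e-1)<e$. $\Box$

\head{Lemma 2.} {\it For any points $v_k\in J_k$ there is a random variable $\zeta$, with values in $\{0,v_0,v_1,\dots\}$, such that
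$$\PP(\zeta=v_k)=\frac1{4\bar N(v_k)},\qquad\|\zeta\|_{G(\psi)}\le1.$$
For $v_k=u_k$ this variable, denoted by $\zeta_\psi$, satisfies $\E\zeta_\psi^p\ge\psi(p)^p/(4e)$ for $1\le p<b$.}

\head{Proof.} Since $\bar N(v_k)\ge e^k$, the prescribed probabilities have sum less than $1$. By (7),
$$\E\zeta^p/\psi(p)^p\le\frac14\sum_kh(v_k,p)\le1.$$
For $v_k=u_k$ the first inequality is an equality, and (5) gives the lower bound. $\Box$

\head{Proof of Theorem 1.} a) The inequality $\|\eta\|_{G(\psi)}\le\|\eta\|_{L(N)}$ follows from (1). Let $\|\eta\|_{G(\psi)}\le1$ and $\lambda>\Lambda$. By (8),
$$\E N(\eta/\lambda)\le e\sum_k\lambda^{-p_k}\le e.$$
By convexity $\|\eta\|_{L(N)}\le e\lambda$. Hence $K\le e\Lambda$.

b) By (1) and (5), for every $\lambda>0$,
$$\E N(\zeta_\psi/\lambda)\ge\frac14\sum_k\lambda^{-p_k}h(u_k,p_k)\ge\frac1{4e}\sum_k\lambda^{-p_k}.$$
If the left side is at most $1$, then $\sum_k(4e\lambda)^{-p_k}\le1$, because $p_k\ge1$. Hence $\|\zeta_\psi\|_{L(N)}\ge\Lambda/(4e)$. This proves (3), and shows that (i) holds exactly when $\Lambda<\infty$.

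If $\lambda>\Lambda$, then $(k+1)\lambda^{-p_k}\le1$ for all $k$, which gives (4). Conversely, under (4) the series $\sum_k\lambda^{-p_k}$ converges for large $\lambda$, and its sum tends to $0$ as $\lambda\to\infty$. Thus (i) and (iv) are equivalent.

c) Clearly (i) implies (ii) and (iii). Suppose that $L(M)\subset G(\psi)$. For $u>0$ with $M(u)\ge1$, take an event $A$ with $\PP(A)=1/M(u)$. Then $\|u1_A\|_{L(M)}\le1$, so $u^p/M(u)\le C^p\psi(p)^p$ for all $p$. This says that $N(u/C)\le M(u)$. Therefore
$$L(M)\subset G(\psi)\ \Longrightarrow\ L(M)\subset L(N), \eqno(14)$$
and (ii) implies (i).

d) Suppose that $L(N)\subset G(\nu)$. Testing this on $u_k1_A$ with $\PP(A)=1/N(u_k)$, we get
$$u_kN(u_k)^{-1/p}\le C\nu(p)\qquad(k\ge0,\ p\ge1).$$
For $p_k\le p\le p_{k+1}$ the left side is at least $\psi(p)/e$, by (5). For $p\ge b$ it is at least $\psi(p_k)/e$ for every $k$, so $\nu(p)=\infty$. Hence $G(\psi)\subset G(\nu)$, and (iii) implies (i). $\Box$

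\medskip
Condition (4) restricts the curvature of $V$ rather than its size. We compare it with the growth condition
$$b=\infty\quad\text{and}\quad\psi(p)\le\exp(e^{Cp})\ \text{ for all }p\ge1. \eqno(15)$$

\head{Corollary 1.} {\it Let $\psi\in\Psi_\infty$.

{\rm(A)} If {\rm(15)} holds, then $L(N)=G(\psi)$.

{\rm(B)} If $V''$ exists and is nondecreasing for large $p$, then $L(N)=G(\psi)$ only if {\rm(15)} holds.

{\rm(C)} If $V$ is affine on each interval $[n,n+1]$, $n=1,2,\dots$, then $L(N)=G(\psi)$, however fast $\psi$ grows.}

\head{Proof.} (A) By (13), $k\le D(y_0,p_k)\le e^{C_1p_k}$. This gives (4).

(B) Let $P$ be large, and let $m$ be the number of nodes in $[P,P+1]$. By (4), $m\le C^P$. Some interval $[r,r+\delta]\subset[P,P+1]$ with $\delta=1/(m+1)$ lies in a single $[p_k,p_{k+1}]$. There $0\le D(y_k,\cdot)\le1$, so
$$\frac{V''(P)\delta^2}8\le\frac{V(r)+V(r+\delta)}2-V(r+\delta/2)\le1.$$
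Thus $V''(P)\le8(C^P+1)^2$. Integrating twice, we obtain (15).

(C) Since $V$ is not affine on $[p_k,p_{k+1}]$, each interval $(p_k,p_{k+1})$ contains an integer. So $p_k\ge k$. $\Box$

\medskip
The next theorem replaces both assertions of [12, Theorem 1] by statements that hold for every $\psi\in\Psi$, with absolute constants. Put
$$\|\eta\|_{\Sigma(\psi)}=\inf\Big\{\lambda>0:\ \sum_{k\ge0}\Big(\frac{|\eta|_{p_k}}{\lambda\psi(p_k)}\Big)^{p_k}\le1\Big\},$$
$$\tau_k(\eta)=\int_{J_k}N(u)\,\PP(|\eta|>u)\,\frac{du}u,\qquad
\tau(\eta)=\inf\{\lambda>0:\ \sup_k\tau_k(\eta/\lambda)\le1\}.$$

\head{Theorem 2.} {\it For every $\psi\in\Psi$ and every $\eta$,}
$$e^{-1}\|\eta\|_{\Sigma(\psi)}\le\|\eta\|_{L(N)}\le e\|\eta\|_{\Sigma(\psi)}, \eqno(16)$$
$$e^{-1}\tau(\eta)\le\|\eta\|_{G(\psi)}\le4\tau(\eta). \eqno(17)$$

\rem{Remark 3.} Expansions of Young functions in powers of $u$ with a positive weight were used for extrapolation by Mamontov [10]. Formula (16) is a discrete version of that idea. Formula (17) answers the question raised in [8, Section 6, C] of describing $G(\psi)$ by tails when $b<\infty$.

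\head{Proof.} The norm $\|\cdot\|_{\Sigma(\psi)}$ is the norm of the Orlicz space generated by the middle term of (8). So (16) follows from (8) and convexity.

If $\|\eta\|_{G(\psi)}\le1$, then (5) gives
$$\tau_k(\eta/e)\le\frac e{\psi(p_k)^{p_k}}\int_0^\infty u^{p_k-1}\PP(|\eta|>eu)\,du\le\frac{e^{1-p_k}}{p_k}\le1.$$
Conversely, if $\tau_k(\eta)\le1$ for all $k$, then (7) gives
$$\frac{\E|\eta|^p}{\psi(p)^p}=p\int_0^\infty h(u,p)N(u)\,\PP(|\eta|>u)\,\frac{du}u\le4p\le4^p. \eqno(18)$$
By homogeneity we get (17). $\Box$

\medskip
We can also compare $G(\psi)$ with an arbitrary Orlicz space. For a Borel function $M:[0,\infty)\to[0,\infty)$ with $M(0)=0$, put
$$R(M)=\sum_{k\ge0}\ \sup_{u\in J_k}\frac{M(u)}{\bar N(u)}.$$

\head{Theorem 3.} {\it For every $\psi\in\Psi$ and every such $M$,
$$\tfrac14R(M)\le\sup\{\E M(|\eta|):\ \|\eta\|_{G(\psi)}\le1\}\le4R(M). \eqno(19)$$
If $M$ is a Young function, then $G(\psi)\subset L(M)$ if and only if $R(M(\lambda\,\cdot))<\infty$ for some $\lambda>0$. The opposite inclusion holds if and only if $L(M)\subset L(N)$.}

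\head{Proof.} Let $\|\eta\|_{G(\psi)}\le1$. By (5),
$$\E\big[\bar N(\eta)1_{\{|\eta|\in J_k\}}\big]\le1+e\big(|\eta|_{p_k}/\psi(p_k)\big)^{p_k}<4.$$
Multiply by $\sup_{J_k}M/\bar N$ and sum over $k$ to get the upper bound. The variable of Lemma 2 has $\E M(\zeta)=\frac14\sum_kM(v_k)/\bar N(v_k)$, and the points $v_k\in J_k$ are arbitrary. This gives the lower bound. The first embedding criterion follows from (19), and the second from (14) and (2). $\Box$

\medskip
By (16), the moments of $\eta$ decide whether $\eta\in L(N_\psi)$, even when their weighted supremum does not. Apart from the spaces $L_b$, no other Orlicz space has a description that is monotone in the moments.

\head{Theorem 4.} {\it For an arbitrary Young function $M$ the following are equivalent:

{\rm(i)} if $\eta\in L(M)$ and $|\xi|_p\le|\eta|_p$ for all $p\ge1$, then $\xi\in L(M)$;

{\rm(ii)} there is $C$ such that, for all $u,v\ge M^{-1}(1)$ and $\theta\in[0,1]$,
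$$M(u^{1-\theta}v^\theta/C)\le M(u)^{1-\theta}M(v)^\theta;$$

{\rm(iii)} either $L(M)=L_b$ for some $b\in[1,\infty)$, or $L(M)=L(N_\psi)$ for some $\psi\in\Psi$.}

\head{Proof.} a) By (16), (iii) implies (i).

b) Assume (i). We claim that there is $C$ such that $\|\xi\|_{L(M)}\le C$ whenever $\|\eta\|_{L(M)}\le1$ and $|\xi|_p\le|\eta|_p$ for all $p$. If not, there are such pairs $\xi_n,\eta_n\ge0$ with $\|\xi_n\|_{L(M)}\ge8^n$. Put
$$\eta=\sum_{n\ge1}2^{-n}\eta_n\in L(M),\qquad\xi=\sum_{n\ge1}4^{-n}\xi_n.$$
Since $\eta_n\le2^n\eta$, we have $|\xi|_p\le\sum_n4^{-n}|\eta_n|_p\le|\eta|_p$. But $\|\xi\|_{L(M)}\ge2^n$ for all $n$, contrary to (i).

Now let $u,v,\theta$ be as in (ii). Let $\eta$ equal $u$ and $v$ on disjoint events of probabilities $(1-\theta)/M(u)$ and $\theta/M(v)$. Let $\xi$ equal $s=u^{1-\theta}v^\theta$ on an event of probability $t=M(u)^{\theta-1}M(v)^{-\theta}$. Both variables vanish elsewhere. Then $\E M(\eta)=1$, and the inequality between the arithmetic and geometric means gives
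$$\E\eta^p=(1-\theta)\frac{u^p}{M(u)}+\theta\frac{v^p}{M(v)}\ge ts^p=\E\xi^p.$$
Hence $tM(s/C)\le1$, which is (ii).

c) Assume (ii). Put $x=\log M^{-1}(1)$, and let $w$ be the greatest convex minorant of $\log M(e^y)$ on $[x,\infty)$. In one variable this minorant is the infimum over convex combinations of two points. So (ii) gives
$$M(u/C)\le e^{w(\log u)}\le M(u)\qquad(u\ge e^x). \eqno(20)$$
We have $w(x)=0$, and $w(y)\ge y-x$ by the convexity of $M$. So all subgradients of $w$ on $(x,\infty)$ are at least $1$. Define
$$\psi(p)=\sup_{y\ge x}\exp(y-w(y)/p)\in(0,\infty],\qquad p\ge1.$$
Writing $w$ as the supremum of its supporting lines, we get
$$e^{w(\log u)}=\sup_{p\ge1}(u/\psi(p))^p\qquad(u>e^x). \eqno(21)$$

The function $\psi$ is nondecreasing, $\psi(1)=e^x$, and $\psi(p)\to\infty$ as $p\to\infty$. Also $p\log\psi(p)$ is convex and lower semicontinuous. Let $b=\sup\{p:\psi(p)<\infty\}$. If $b<\infty$ and $\psi(b)<\infty$, then the right side of (21) lies between $(u/\psi(b))^b$ and $(u/\psi(1))^b$, so $L(M)=L_b$. Otherwise $b>1$ and the restriction of $\psi$ to $[1,b)$ belongs to $\Psi_b$. Then (20) and (21) give $L(M)=L(N_\psi)$. $\Box$

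\rem{Remark 4.} Following Astashkin and Lykov [2] (see also [4, Section 6]), a symmetric space is an {\it extrapolation space} if its norm is equivalent to the norm of the function $p\mapsto|\eta|_p$ in a Banach function lattice on $[1,\infty)$. Theorem 4 shows that {\it $L(M)$ is an extrapolation space if and only if $L(M)=L(N_\psi)$ for some $\psi\in\Psi_\infty$}. These are exactly the Orlicz spaces considered in [12].

Indeed, an extrapolation space has property (i) and lies in every $L_p$, $p<\infty$. This excludes $b<\infty$, since then $L(N_\psi)\supset L_b$. For the converse, use (16) and the lattice norm
$$\inf\Big\{\lambda>0:\ \sum_{k\ge1}\Big(\frac{\|g\|_{L_\infty[1,p_k]}}{\lambda\psi(p_k)}\Big)^{p_k}\le1\Big\}.$$
The omitted term $k=0$ is controlled by $|\eta|_1\le|\eta|_{p_1}$.

\medskip
For completeness we also settle the second inclusion in (2). The sufficiency part is of the type already known from [8] and [4, Remark 3].

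\head{Theorem 5.} {\it Let $\psi\in\Psi$. Then $G(\psi)=T(\psi)$ if and only if {\rm(15)} holds.}

\head{Proof.} a) Assume (15), and let $\PP(|\eta|>u)\le1/N(u)$ for all $u>0$. Fix $p$ and put $Y=V(p+1)-V(p)$. Then $V(1)\le Y\le e^{C_1p}$. From $W(y)\ge(p+1)y-V(p+1)$ we get $D(y,p)\ge\max(0,y-Y)$. Hence
$$\frac{\E|\eta|^p}{\psi(p)^p}\le1+p\int_{V(1)}^\infty e^{-D(y,p)}\,dy\le1+p\,(Y-V(1)+1)\le C_2^p.$$

b) Assume $G(\psi)=T(\psi)$, and take $\eta$ with $\PP(|\eta|>u)=1/\bar N(u)$. Use the identity in (18) with $p=p_k$, $k\ge1$, and keep only the integral over $J_k$. By (5),
$$y_k-y_{k-1}\le e\|\eta\|_{G(\psi)}^{p_k}\le B^{p_k}$$
for some $B>1$. On the other hand, (9), (10) and (12) give
$$(y_k-y_{k-1})(p_k-p_{k-1})=D(y_k,p_{k-1})-1\ge1.$$
Therefore
$$\sum_{k\ge1}(eB)^{-p_k}\le\sum_{k\ge1}(p_k-p_{k-1})e^{-p_k}\le\int_1^\infty e^{-p}\,dp<1.$$
It follows that $b=\infty$, and that $y_k-y_0\le\sum_{j=1}^kB^{p_j}\le(eB^2)^{p_k}$. For $p_k\le p\le p_{k+1}$, (9) gives $V(p)\le py_k+1-W(y_k)\le py_k$. So $\log\psi(p)\le y_0+(eB^2)^p$, and (15) holds. $\Box$

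\head{Example 1.} Let $\alpha>0$ and $W(y)=y(\log y)^\alpha$ for large $y$, so that
$$N(u)=u^{(\log\log u)^\alpha}\quad\text{for large }u.$$
All these functions belong to the class of [12]. For large $y$, $W''$ is positive and decreasing. Since $V''(W'(y))=1/W''(y)$, Corollary 1(B) applies.

If (15) holds, the choice $p=C^{-1}\log(y/2)$ gives $W(y)\ge(2C)^{-1}y\log(y/2)$ for large $y$. So $\alpha\ge1$. Conversely, let $\alpha\ge1$ and let $p$ be large. Then $py-W(y)\le0$ for $y\ge e^p$. Hence $V(p)=\sup_y(py-W(y))\le pe^p+C$, and (15) holds.

Thus {\it the three spaces in {\rm(2)} coincide for $\alpha\ge1$ and are pairwise different for $0<\alpha<1$.} In the latter case both assertions of [12, Theorem 1] fail. The steps of the proof there that need an additional hypothesis are the convergence of the series in part b) and the Laplace estimate in part d).

\head{Example 2.} Let $V$ be the piecewise affine function with values $V(n)=n\exp(n^2)$ at the positive integers. By Corollary 1(C) and Theorem 5, $L(N)=G(\psi)\ne T(\psi)$.

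\head{Example 3.} Let $b<\infty$, $\theta>0$ and $V(p)=\theta\log\frac{b-1}{b-p}$. A dilation with centre $b$ changes $V$ by a constant. So $b-p_k$ and $y_k$ are geometric progressions. Also $N(u)=Cu^b(\log u)^{-\theta}$ for large $u$. By (17), $\eta\in G(\psi)$ if and only if
$$\int_0^Uu^{b-1}\,\PP(|\eta|>u)\,du=O(\log^\theta U),\qquad U\to\infty.$$
This special case is the distribution function form of the description of the classical grand Lebesgue spaces due to Fiorenza and Karadzhov [6].

\sect{3. APPLICATIONS TO OPERATORS.}

Let $\psi,c\in\Psi_\infty$. A typical choice is $c(p)=Cp^a$ with $a>0$. Consider operators $Q$, possibly nonlinear, defined on $\bigcap_{p<\infty}L_p$ and satisfying
$$|Qf|_p\le c(p)|f|_p\qquad(p\ge1). \eqno(22)$$
Theorem 8 of [12] treats estimates of this kind when $\psi$ is a power of $p$. For every $\psi\in\Psi_\infty$ we can find the exact set of $f$ for which (22) forces $Qf\in L(N_\psi)$. Put
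$$N^c(u)=\sum_{k\ge0}\Big(\frac{c(p_k)|u|}{\psi(p_k)}\Big)^{p_k}\in[0,\infty],$$
where the $p_k$ are the nodes of $\psi$.

\head{Theorem 6.} {\it Let $\psi,c\in\Psi_\infty$, $N=N_\psi$ and $f\in\bigcap_{p<\infty}L_p$.

{\rm(A)} If $Q$ satisfies {\rm(22)}, then $\E N(Qf/\lambda)\le e\,\E N^c(f/\lambda)$ for all $\lambda>0$.

{\rm(B)} If $\E N^c(f/\lambda)=\infty$ for all $\lambda>0$, then $Qf\notin L(N)$ for some, possibly nonlinear, operator $Q$ satisfying {\rm(22)}.}

\head{Proof.} Part (A) follows from (8) by applying (22) to each term.

In (B) we have $f\ne0$, so $\nu(p)=c(p)|f|_p$ belongs to $\Psi_\infty$. By Lemma 2, the variable $g=\zeta_\nu$ satisfies $\nu(p)^p/(4e)\le\E g^p\le\nu(p)^p$. By (8),
$$\E N(g/\lambda)\ge\frac1e\sum_k\Big(\frac{|g|_{p_k}}{\lambda\psi(p_k)}\Big)^{p_k}\ge\frac1{4e^2}\,\E N^c(f/\lambda)=\infty.$$
Put $Q(tf)=tg$ for real $t$, and $Q=0$ elsewhere. $\Box$

\sect{4. APPLICATIONS TO MARTINGALES.}

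Theorem 10 of [12] decides, for a special family of $\psi$, in which moment norms the $G(\psi)$-bounded martingales converge. We answer the corresponding question for every $\psi\in\Psi$ and every Orlicz norm.

\head{Theorem 7.} {\it Let $\psi\in\Psi$, and let $M$ be a Young function. All martingales $(S_n,F_n)$ on $\Omega$ with $\sup_n\|S_n\|_{G(\psi)}<\infty$ converge in $L(M)$ if and only if}
$$\sum_{k\ge0}\ \sup_{u\in J_k}\frac{M(\lambda u)}{\bar N(u)}<\infty\quad\text{for every }\lambda>0. \eqno(23)$$

\head{Proof.} a) Assume (23). The martingale is bounded in some $L_p$ with $p>1$. So $S_n\to S$ almost surely, and $S_n=\E(S\,|\,F_n)$. By Fatou's lemma $S\in G(\psi)$, and (19) gives $\E M(\lambda S)<\infty$ for every $\lambda$. By convexity,
$$M(\lambda(S_n-S))\le\tfrac12\E(M(2\lambda S)\,|\,F_n)+\tfrac12M(2\lambda S).$$
The right side is uniformly integrable. Hence $\E M(\lambda(S_n-S))\to0$ for every $\lambda$, which is convergence in $L(M)$.

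b) Suppose the series diverges for some $\lambda$. Choose $v_k\in J_k$ at which the $k$-th ratio is at least half of its supremum. The variable $\zeta$ of Lemma 2 then has $\E M(\lambda\zeta)=\infty$.

Let $F_n$ be generated by the events $\{\zeta=v_k\}$, $k\le n$, and put $S_n=\E(\zeta\,|\,F_n)$. Then $\|S_n\|_{G(\psi)}\le1$ and $S_n\to\zeta$ in $L_1$. Each $S_n$ is bounded, so convexity gives $\E M(2\lambda(\zeta-S_n))=\infty$. Thus $\|\zeta-S_n\|_{L(M)}\ge1/(2\lambda)$ for all $n$. $\Box$

\rem{Remark 5.} The condition used in [12] is $M\ll N$, which means that $M(\lambda u)/N(u)\to0$ as $u\to\infty$ for every $\lambda$. When (4) fails, it does not imply (23). In that case there are numbers $1\le a_k\uparrow\infty$ with $\sum_ka_k^{-p_k}=\infty$. Put
$$M(u)=\sup_k\Big(\frac{|u|}{a_k\psi(p_k)}\Big)^{p_k}.$$
For $u\in J_j$, (6) gives $M(\lambda u)/N(u)\le\sup_k(\lambda/a_k)^{p_k}e^{-|j-k|}$, which tends to $0$ as $j\to\infty$. So $M\ll N$. But $M(u_k)/N(u_k)\ge a_k^{-p_k}/e$ by (5), so (23) fails.

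\sect{REFERENCES}

\begin{enumerate}
\item E. Abakumov, E. Doubtsov. Moduli of holomorphic functions and logarithmically convex radial weights. {\it Bull. London Math. Soc.,} 47 (2015), 519--532; arXiv:1301.6216.
\item S.V. Astashkin, K.V. Lykov. Extrapolatory description for the Lorentz and Marcinkiewicz spaces ``close'' to $L_\infty$. {\it Sibirsk. Mat. Zh.,} 47, no.~5 (2006), 974--992.
\item S.V. Astashkin, K.V. Lykov. Strong extrapolation spaces and interpolation. {\it Siberian Math. J.,} 50, no.~2 (2009), 199--213.
\item S. Astashkin, M. Milman. Extrapolation: stories and problems. arXiv:2004.03655.
\item P. Erd\H{o}s, T. K\H{o}v\'ari. On the maximum modulus of entire functions. {\it Acta Math. Acad. Sci. Hungar.,} 7 (1956), 305--317.
\item A. Fiorenza, G.E. Karadzhov. Grand and small Lebesgue spaces and their analogs. {\it Z. Anal. Anwendungen,} 23 (2004), 657--681.
\item M.R. Formica, E. Ostrovsky. Criterion for the coincidence of strong and weak Orlicz spaces. arXiv:1812.11781.
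\item Yu.V. Kozachenko, E. Ostrovsky, L. Sirota. Equivalence between tails, Grand Lebesgue Spaces and Orlicz norms for random variables without Cramer's condition. arXiv:1710.05260.
\item G.G. Lorentz. Relations between function spaces. {\it Proc. Amer. Math. Soc.,} 12 (1961), 127--132.
\item A.E. Mamontov. Integral representations and transforms of $N$-functions. I. {\it Sibirsk. Mat. Zh.,} 47, no.~1 (2006), 123--145.
\item H. Nakano. Modulared sequence spaces. {\it Proc. Japan Acad.,} 27 (1951), 508--512.
\item E.I. Ostrovsky. Exponential Orlicz spaces: new norms and applications. arXiv preprint, June 2004.
\end{enumerate}

\end{document}
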